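# A Counting Proof of the Payment Guarantee for Privacy-Aware Data Aggregation in Mobile Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mobile crowd sensing (MCS) platforms must buy enough reliable data at a reasonable expense. The INCEPTION framework of Jin, Su, Xiao, and Nahrstedt does so with a greedy auction, whose total payment is stated to be at most $2\rho\nu\eta H_m$ times the optimum. The published proof relies on a separate approximation theorem for social cost. We give a short counting proof that needs no such theorem. For positive costs, a common unit of quality, no indispensable worker, and a fixed tie-breaking order, it gives the ratio $\rho\nu$, which we show is tight. The published bound follows whenever $2\eta H_m\ge 1$. This condition is missing from the published statement, but the published proof also needs it, and for every value of $2\eta H_m$ in $(0,1)$ the statement has a counterexample.**

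***Index Terms*—Incentive mechanism, greedy auction, total payment, mobile crowd sensing.**

## I. Introduction

Mobile crowd sensing (MCS) lets a platform obtain measurements from devices that people already carry. These workers differ in reliability, and they must be paid for their effort and for the privacy they give up. INCEPTION [1] turns the platform's accuracy targets into covering constraints and meets them with a greedy reverse auction, called the *pSRC auction*. Its main guarantee [1, Th. 7] compares the total payment $P$ with the optimal total payment $P_{\mathrm{OPT}}$:

$$P\le 2\rho\nu\eta H_m\,P_{\mathrm{OPT}}. \tag{1}$$

Here $\rho$ bounds the quality that one worker supplies, $m$ is the total quality required, and $\nu$ is the ratio of the largest cost to the smallest. All parameters are defined in Section III-C.

The proof in [1] bounds every payment by the same worst-case amount, so it must then control the number of winners. It does so through their *social cost*, which brings in a second optimization problem and an approximation theorem for it, imported from [3].

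We instead bound the payment *per unit of quality*. The auction pays at most the largest cost for each unit that a winner newly covers, and there are exactly $m$ units to cover. Neither the number of winners nor their social cost has to be estimated.

Under the assumptions of Section III-B, our contributions are as follows.

- We prove $P\le\rho\nu P_{\mathrm{OPT}}$ directly from the definition of the auction (Theorem 1).
- We deduce (1) whenever $2\eta H_m\ge1$, which includes every instance on which the argument of [1] is valid (Corollary 1).
- We show that the ratio $\rho\nu$ is attained, and that (1) is false if the condition $2\eta H_m\ge1$ is dropped (Theorem 2). This answers the question, left open in [1], of whether its ratio is tight or can be improved.

## II. Related Work

INCEPTION was introduced in [2] and extended in [1]. Its payment analysis rests on the social cost bound of [3], a harmonic-number guarantee of the kind known for greedy covering [4], [5]. The later LEPA mechanism [6] also analyzes payments through an auxiliary cost minimization problem. Work on frugality, such as [7], compares payments with equilibrium-based benchmarks, which differ from the benchmark used here.

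The closest work in technique concerns other objectives. Singer [8, Lemma 4.6] bounds a winner's threshold payment in terms of her marginal contribution to obtain budget feasibility. Yang *et al.* [9] use a bound of the same kind to show that their MSensing auction is profitable. We borrow this idea, including the comparison of the greedy runs with and without a winner. From [1] we keep two elementary estimates: a selected worker contributes at least one unit, and individual rationality bounds the optimal payment from below. Our contribution is to observe that these ingredients make the social cost analysis unnecessary and give the exact worst-case ratio in terms of $\rho$ and $\nu$. We know of no earlier statement of that ratio for this auction.

## III. Preliminaries

This section recalls the model and the auction of [1], and fixes the quantities to be compared.

### A. System Overview

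There are workers $\mathcal N=\{w_1,\dots,w_N\}$ and tasks $\mathcal T=\{\tau_1,\dots,\tau_K\}$. Worker $w_i$ offers a bundle $\Gamma_i\subseteq\mathcal T$ and has quality $q_{i,j}\ge0$ on task $\tau_j$, which requires total quality $Q_j>0$. In [1], these numbers are computed from reliability levels and accuracy targets. Our upper bound does not depend on those formulas.

*Definition 1 (Feasibility):* The residual requirement of task $\tau_j$ after hiring $\mathcal A\subseteq\mathcal N$ is

$$Q_j(\mathcal A)=\max\Big\{0,\;Q_j-\sum_{i:w_i\in\mathcal A,\,\tau_j\in\Gamma_i}q_{i,j}\Big\}.$$

The set $\mathcal A$ is *feasible* if $Q_j(\mathcal A)=0$ for every task.

*Definition 2 (Gain):* Let $\Delta q>0$ be the unit of quality. The gain of a worker $w_i\notin\mathcal A$ is

$$g_i(\mathcal A)=\frac1{\Delta q}\sum_{j:\tau_j\in\Gamma_i}\min\{Q_j(\mathcal A),\,q_{i,j}\}.$$

Thus $g_i(\mathcal A)$ is the number of units by which hiring $w_i$ lowers the total residual requirement. It cannot increase as $\mathcal A$ grows.

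### B. Auction Model

Given the privacy budget $\epsilon$, worker $w_i$ incurs the sensing and privacy cost $c_i=c_i^s+c_i^p\epsilon$ for any subset of her true bundle $\Gamma_i^*$. Any other bundle has infinite cost. She reports $(\Gamma_i,b_i^s,b_i^p)$, and we call $b_i=b_i^s+b_i^p\epsilon\ge0$ her *price*.

*Definition 3 (pSRC Auction [1, Algorithms 2 and 3]):*

- *Winner Determination:* Start from $\mathcal A=\emptyset$. While $\mathcal A$ is infeasible, add the worker $w_k\notin\mathcal A$ of positive gain who minimizes $b_k/g_k(\mathcal A)$. We call the pair $(\mathcal A,k)$ a *step*. The final set is the winner set $\mathcal S$.
- *Pricing:* Let $\mathcal R_i$ be the set of steps taken by the same procedure on $\mathcal N\setminus\{w_i\}$. Losers receive nothing, and a winner $w_i$ receives

$$p_i=\max_{(\mathcal A,k)\in\mathcal R_i}\;b_k\,\frac{g_i(\mathcal A)}{g_k(\mathcal A)}. \tag{2}$$

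In [1], the run without $w_i$ stops once all tasks in $\Gamma_i$ are satisfied. This gives the same payment, because later steps contribute zero to (2). A winner's utility is her payment minus her cost, and a loser's utility is zero.

We assume throughout the following four conditions, which are implicit in [1].

1. *Costs are positive.* The ratio $\nu$ is otherwise undefined.
2. *All $q_{i,j}$ and $Q_j$ are integer multiples of $\Delta q$.* This is how we read the "unit measure" of [1]. In particular, a positive gain is at least $1$.
3. *Each set $\mathcal N\setminus\{w_i\}$ is feasible.* The pricing run for $w_i$ otherwise cannot finish.
4. *Ties are broken in a fixed order, say by smallest index.* No rule is specified in [1], but its claim that (2) is the critical payment needs the runs to resolve ties consistently.

### C. Analysis Objective

The total payment is $P=\sum_{i:w_i\in\mathcal S}p_i$, evaluated at truthful bids. The benchmark $P_{\mathrm{OPT}}$ is the least total payment for a feasible set, subject to *truthfulness* (honest bidding is a dominant strategy) and *individual rationality* (honest workers have nonnegative utility).

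Let $c_{\max}$ and $c_{\min}$ be the largest and smallest costs. The parameters in (1) are

$$\rho=\frac{1}{\Delta q}\max_{i,j}q_{i,j}|\Gamma_i|,\qquad \nu=\frac{c_{\max}}{c_{\min}},\qquad \eta=\max_{i,j}c_i\,q_{i,j}|\Gamma_i|,$$

$$m=\frac1{\Delta q}\sum_{j:\tau_j\in\mathcal T}Q_j,\qquad H_m=1+\frac12+\dots+\frac1m.$$

## IV. Analysis Details

We treat the incentive properties, the approximation ratio, and its tightness, in that order.

### A. Incentive Properties

The following known fact [1, Ths. 4 and 5] explains why $P$ is evaluated at truthful bids. It plays no other role. For completeness, we include the standard threshold argument (cf. [8], [10]).

*Proposition 1:* The pSRC auction is truthful and individually rational.

*Proof:* Fix $\epsilon$ and all bids except that of $w_i$. Then $\mathcal R_i$ is fixed, so the right side of (2) is a function $\pi(\Gamma_i)$ of her bundle alone, nondecreasing under inclusion. The actual run follows $\mathcal R_i$ until she is selected. Hence she wins if $b_i<\pi(\Gamma_i)$ and loses if $b_i>\pi(\Gamma_i)$. Honest bidding therefore earns $\max\{0,\pi(\Gamma_i^*)-c_i\}\ge0$. Any other bid loses, incurs infinite cost, or earns $\pi(\Gamma_i)-c_i$ with $\Gamma_i\subseteq\Gamma_i^*$. None of these outcomes is better. □

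### B. Approximation Ratio

From now on, $b_i=c_i$ and $\Gamma_i=\Gamma_i^*$. The next theorem is our main result.

*Theorem 1:* Under Conditions 1–4, the total payment of the pSRC auction satisfies

$$P\;\le\;m\,c_{\max}\;\le\;\rho\nu\,P_{\mathrm{OPT}}.$$

*Proof:* Fix a winner $w_i$. Let $\mathcal A_i$ be the set of workers selected before her, and let $d_i=g_i(\mathcal A_i)\ge1$. Deleting $w_i$ does not change these earlier selections, so the run without her begins by building $\mathcal A_i$. Each step $(\mathcal A,k)\in\mathcal R_i$ is therefore of one of two kinds.

- If $\mathcal A\subsetneq\mathcal A_i$, the actual run preferred $w_k$ to $w_i$ at $\mathcal A$. Hence $c_k\,g_i(\mathcal A)/g_k(\mathcal A)\le c_i\le c_{\max}d_i$.
- If $\mathcal A\supseteq\mathcal A_i$, then $g_i(\mathcal A)\le d_i$ and $g_k(\mathcal A)\ge1$. Hence $c_k\,g_i(\mathcal A)/g_k(\mathcal A)\le c_{\max}d_i$.

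By (2), $p_i\le c_{\max}d_i$. The winners lower the total residual requirement from $m$ units to zero, so the $d_i$ sum to $m$. Thus $P\le m\,c_{\max}$.

Each worker supplies $\frac1{\Delta q}\sum_{j:\tau_j\in\Gamma_i}q_{i,j}\le\rho$ units, so every feasible set has at least $m/\rho$ workers. Individual rationality requires paying each of them at least $c_{\min}$. Thus $P_{\mathrm{OPT}}\ge m\,c_{\min}/\rho$, which is the second inequality. □

The published bound is an immediate consequence.

*Corollary 1 ([1, Th. 7]):* Under Conditions 1–4, if $2\eta H_m\ge1$, then $P\le2\rho\nu\eta H_m\,P_{\mathrm{OPT}}$.

The hypothesis $2\eta H_m\ge1$ excludes no instance on which the original proof is valid. That proof uses the inequality

$$\sum_{i:w_i\in\mathcal S}c_i\le2\eta H_m\,C_{\mathrm{OPT}}$$

of [1, Lemma 4], where $C_{\mathrm{OPT}}>0$ is the least cost of a feasible set. Since $\mathcal S$ is feasible, the left side is at least $C_{\mathrm{OPT}}$. The inequality can therefore hold only when $2\eta H_m\ge1$.

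### C. Tightness

One family of instances shows that neither the ratio in Theorem 1 nor the threshold $1$ in Corollary 1 can be lowered.

*Theorem 2:* For every integer $r\ge1$ and all reals $v\ge1$ and $t>0$, there is an instance satisfying Conditions 1–4 with $\rho=r$, $\nu=v$, $2\eta H_m=t$, and

$$P=\rho\nu\,P_{\mathrm{OPT}}.$$

In particular, this instance violates (1) if $t<1$.

*Proof:* Take one task, offered by every worker, with $Q_1=1$ and $\Delta q=1/r$. Worker $w_1$ has quality $1$ and cost $c>0$. Each of $r+1$ further workers has quality $1/r$ and cost $vc$. Conditions 1–3 hold, and we break ties by index. We have $\rho=m=r$, $\nu=v$, and $\eta=c\max\{1,v/r\}$. Choose $c$ so that $2\eta H_m=t$.

Since $c/r\le vc$, worker $w_1$ is selected first and is the only winner. The terms of (2) for her are $rvc,(r-1)vc,\dots,vc$. Hence $P=rvc$.

Individual rationality gives $P_{\mathrm{OPT}}\ge c$. For equality, consider the auction that hires $w_1$ for the fixed amount $c$ if her price is at most $c$. Otherwise, it hires the $r$ cheapest of the other $r+1$ workers and pays each the price of the one left out. Every worker faces a threshold that does not depend on her own price, and receives that threshold if hired. This auction is therefore truthful and individually rational. It hires a feasible set, and on our instance it pays $c$. Thus $P_{\mathrm{OPT}}=c$. □

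These instances arise in the sensing model of [1]. There, a categorical task with error target $\gamma$ has $Q_1=2\ln(1/\gamma)$, and a worker of reliability $\theta$ has quality $(2\theta-1)^2$. It suffices to take $\gamma=e^{-1/2}$, reliability $1$ for $w_1$, and reliability $(1+r^{-1/2})/2$ for the others.

The failure of (1) for $t<1$ is a matter of units. A change of currency rescales $\eta$ but leaves $P/P_{\mathrm{OPT}}$, $\rho$, $\nu$, and $m$ unchanged. The ratio $\rho\nu$ does not depend on the currency.

## V. Conclusion

We have proved the payment guarantee of INCEPTION by counting units of quality. Under Conditions 1–4, the pSRC auction pays at most $c_{\max}$ per required unit, while any feasible and individually rational outcome pays at least $c_{\min}/\rho$. The resulting ratio $\rho\nu$ is tight. It implies the published bound whenever $2\eta H_m\ge1$, and without that condition the published bound can fail.

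## References

[1] H. Jin, L. Su, H. Xiao, and K. Nahrstedt, "Incentive mechanism for privacy-aware data aggregation in mobile crowd sensing systems," *IEEE/ACM Trans. Netw.*, vol. 26, no. 5, 2018, doi: 10.1109/TNET.2018.2840098.

[2] H. Jin, L. Su, H. Xiao, and K. Nahrstedt, "INCEPTION: Incentivizing privacy-preserving data aggregation for mobile crowd sensing systems," in *Proc. MobiHoc*, 2016, pp. 341–350.

[3] H. Jin, L. Su, D. Chen, K. Nahrstedt, and J. Xu, "Quality of information aware incentive mechanisms for mobile crowd sensing systems," in *Proc. MobiHoc*, 2015, pp. 167–176.

[4] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, vol. 4, no. 3, pp. 233–235, 1979.

[5] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, pp. 385–393, 1982.

[6] Z. Zhang, S. He, M. Zhang, and J. Chen, "LEPA: Incentivizing long-term privacy-preserving data aggregation in crowdsensing," arXiv:1712.08807, 2017.

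[7] E. Elkind, L. A. Goldberg, and P. W. Goldberg, "Frugality ratios and improved truthful mechanisms for vertex cover," arXiv:cs/0606044, 2006.

[8] Y. Singer, "Budget feasible mechanisms," in *Proc. FOCS*, 2010. Lemma numbering follows arXiv:1002.2334.

[9] D. Yang, G. Xue, X. Fang, and J. Tang, "Crowdsourcing to smartphones: Incentive mechanism design for mobile phone sensing," in *Proc. MobiCom*, 2012, pp. 173–184.

[10] D. Lehmann, L. I. O'Callaghan, and Y. Shoham, "Truth revelation in approximately efficient combinatorial auctions," *J. ACM*, vol. 49, no. 5, pp. 577–602, 2002.
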